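# On the Least High-SNR Estimation Error Outage for Scalar Gauss-Markov Signals Sent Over Rayleigh Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable scalar Gauss-Markov process is sent with zero delay over an i.i.d. Rayleigh fading channel with $L$ receive branches, known at the receiver. An outage occurs when the estimation error variance, given the channel, reaches a fixed threshold. We minimize the outage probability at high SNR over all causal encoders, linear or not, under a long-term average power constraint. Feedback is either absent, or noiseless and delayed by at least one slot. Without feedback, we find the minimum with its exact constant for all thresholds up to the variance of the driving noise. For every feedback delay and every threshold below the signal variance, we find the minimum up to a constant factor. This includes a sequence of break points, at which different exponents and powers of log SNR can appear. For unit delay, we also find the exact constant at all thresholds between the break points.

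**Index Terms:** Estimation Over Fading Channels, Kalman Filter, Outage Probability, Zero-Delay Coding, Delayed Feedback

## I. Introduction

A sensor that reports a dynamic process to a remote observer in real time cannot average the fading over a long codeword. The accuracy of the observer is therefore random, and a natural design requirement is that it should rarely be poor. Uncoded transmission followed by a Kalman filter is the simplest solution. To judge it, one needs to know what the best real-time system can do.

In [1], Parseh and Kansanen studied the probability that the instantaneous estimation error variance (IEV) of this scheme reaches a threshold $T$. Let the signal have correlation coefficient $\rho$ and driving noise of unit variance. For one Rayleigh branch with average SNR $S$, and for $T<1$, their high SNR result reads

$$P_{\rm out}\sim\frac{1}{1-\rho^2}\Big(\frac1T-1\Big)\frac1S. \tag{1}$$

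They also observed that the IEV distribution changes form at the break point $T=1$, beyond which their bounds do not apply. In [2], the analysis was extended to several fading branches, and in [3] to vector signals with orthogonal space-time codes. These works evaluate a given encoder. In [4], power control for amplify-and-forward sensors was posed as a Markov decision problem with an outage criterion and solved numerically. Distortion outage for block coding was studied in [5] and [6].

In this paper, we determine how far (1) can be improved by any causal code, for a stable signal and under a long-term average power constraint. The results hold as $S\to\infty$ with the threshold fixed.

1. For $T<1$, the factor $1/(1-\rho^2)$ in (1) can be removed without feedback, and no further gain is possible even with delayed feedback. For $\rho=0.95$, the value used in [1], the gain is 10.1 dB. When $T<\rho^2$, linear time-invariant encoders without feedback cannot attain it. We also find the exact optimum without feedback at $T=1$.
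2. For every threshold below the signal variance and every feedback delay $\tau\ge1$, we determine the least outage probability up to a constant factor. On the $k$th interval between break points, the diversity order is a generalized Fibonacci number $d_k$. At the $k$th break point it is $\min(2d_k,d_{k+1})$, and a power of $\log S$ appears exactly when these two numbers agree.
3. For $\tau=1$ and thresholds between break points, we find the exact constant and an asymptotically optimal code.

Several ingredients are known. Our first lemma adapts the entropy power argument for sequential coding in [7] and [8]. The link between error thresholds and runs of lost packets is used in [9]. Spending high power after rare fades is known to increase diversity in ARQ [10], and a recursion of the type that defines $d_k$ governs information outage with delayed channel knowledge [11]. The use of a modulo operation to gain from source memory follows [12]. To our knowledge, the matching bounds on estimation outage over all causal codes, the exact constants and the break point law are new.

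Section II defines the problem. Section III bounds the IEV for each channel realization, and Section IV states the results. The longer proofs are in the appendices.

## II. System Model and Problem Definition

The signal and the channel are

$$x(n)=\rho x(n-1)+u(n),\quad n\in\mathbb Z,\qquad\qquad y(n)=h(n)s(n)+v(n),\quad n\ge1 .$$

Here $\rho$ is real, $0<|\rho|<1$, and $x$ is stationary. The variables $u(n)\sim\mathcal{CN}(0,1)$ and $h(n),v(n)\sim\mathcal{CN}(0,I_L)$ are all independent. Thresholds are thus measured in units of the driving noise variance. We write

$$a=\rho^2,\qquad f(D)=aD+1,\qquad V=\frac1{1-a},\qquad m_k=f^k(0)=\frac{1-a^k}{1-a}.$$

The *break points* $1=m_1<m_2<\cdots$ increase to the signal variance $V$, and $m_0=0$. The gain $g(n)=\|h(n)\|^2$ has density $t^{L-1}e^{-t}/(L-1)!$, so its cdf satisfies

$$e^{-t}\,t^L/L!\le F(t)\le t^L/L!. \tag{2}$$

A *code with feedback delay* $\tau\in\{1,2,\dots,\infty\}$ chooses $s(n)\in\mathbb C$ as any measurable function of the samples $x(i)$ with $i\le n$, the pairs $(h(i),y(i))$ with $i\le n-\tau$, and an independent random seed $W$ shared with the receiver. The case $\tau=\infty$ means no feedback.

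Let $\mathcal F_n=\sigma(W,h(1),\dots,h(n))$, with $\mathcal F_n=\sigma(W)$ for $-\infty\le n\le0$. The receiver forms the MMSE estimate $\hat x(n)$ from $\mathcal F_n$ and $y^n=(y(1),\dots,y(n))$. As in [1], the IEV is averaged over the signal and the noise, but not over the channel:

$$M(n)=E\big[|x(n)-\hat x(n)|^2\mid\mathcal F_n\big]\le V .$$

The power constraint and the outage probability are

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^NE|s(n)|^2\le S,\qquad P_{\rm out}=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\Pr(M(n)\ge T).$$

There is no peak power constraint. For $0<T<V$, let $P^*_\tau(T,S)$ be the infimum of $P_{\rm out}$ over all codes that meet the power constraint. Our upper bounds also hold with $\limsup$ in the definition of $P_{\rm out}$. The scheme of [1] is $s(n)=\sqrt{S/V}\,x(n)$ with $L=1$.

We write $\sim$ when a ratio tends to one as $S\to\infty$, and $\asymp$ when it stays between two positive constants for large $S$. Constants never depend on $S$ or $n$.

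## III. Pathwise Properties of the Instantaneous Estimation Error Variance

In this section, we reduce the coding problem to one about received SNRs.

### A. A Lower Bound for All Codes

For any code, let $p(n)=E[|s(n)|^2\mid\mathcal F_n]$. The input $s(n)$ is a function of the signal, the noise, $W$ and $h(1),\dots,h(n-\tau)$. Hence $p(n)$ is $\mathcal F_{n-\tau}$-measurable. We call any nonnegative sequence with this property a *power policy*, and associate with it

$$z(n)=g(n)p(n),\qquad D(0)=V,\qquad D(n)=\frac{f(D(n-1))}{1+z(n)} .$$

**Lemma 1.**

(a) *Every code satisfies $M(n)\ge D(n)$ almost surely.*

(b) *For any power policy, uncoded transmission $s(n)=\sqrt{p(n)/V}\,x(n)$ satisfies*

$$M(n)\le\frac V{1+z(n)},\qquad M(n)\le\frac{f(M(n-1))}{1+z(n)/V}\le f(M(n-1))-\frac{z(n)}{V+z(n)}. \tag{3}$$

(c) *If $\tau=1$, every power policy is realized by a code with $M(n)=D(n)$.*

*Proof.* Fix $W$ and the channel sequence. Let $\mathcal N(X|Y)=e^{\mathsf H(X|Y)}/(\pi e)$, where $\mathsf H$ is differential entropy. The conditional entropy power inequality [13, Ch. 2] states that $\mathcal N(X+U|Y)\ge\mathcal N(X|Y)+\mathcal N(U|Y)$ for complex $X$ and $U$ that have conditional densities and are independent given $Y$. It gives

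$$\mathcal N(x(n)|y^{n-1})\ge f\big(\mathcal N(x(n-1)|y^{n-1})\big).$$

Moreover,

$$I(x(n);y(n)|y^{n-1})\le\mathsf H(y(n))-\mathsf H(v(n))\le\log(1+z(n)).$$

By induction, $\mathcal N(x(n)|y^n)\ge D(n)$. Entropy power is at most the MMSE, which proves (a).

In (b), the Kalman filter gives $1/M(n)=1/f(M(n-1))+z(n)/V$. Then (3) follows from $1\le f(M(n-1))\le V$.

For (c), send the Gaussian prediction error $x(n)-\rho\hat x(n-1)$, scaled to power $p(n)$, as in [7]. ∎

By (3), uncoded transmission with the policy $Vp(n)$ has IEV at most $D(n)$. Thus no code saves more than a factor $V$ in power over uncoded transmission with power control, at any SNR or threshold.

### B. Shape of the Outage Event

Let $k\ge1$ be determined by $m_{k-1}<T\le m_k$. For a time $n>k$, abbreviate $z_j=z(n-k+j)$ for $0\le j\le k$, and likewise $g_j$, $p_j$, $D_j$ and $M_j$. Put

$$\psi(z)=\begin{cases}1,&T<m_k,\\ 1/(1+z),&T=m_k.\end{cases}$$

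**Lemma 2.** *There are $c_0,C_0>0$, depending only on $\rho$ and $T$, with the following properties.*

(a) *For every code, if $z_j\le c_0\psi(z_0)$ for all $1\le j\le k$, then $M(n)\ge T$.*

(b) *For uncoded transmission with any power policy, $M(n)\ge T$ implies $z_j\le C_0\psi(z_0)$ for all $1\le j\le k$.*

*Proof.* We have $f(D/w)\ge f(D)/w$ for $w\ge1$, and $D_0\ge1/(1+z_0)$. Under the hypothesis of (a),

$$D_k\ge\frac{f^k(D_0)}{\prod_{j=1}^k(1+z_j)}\ge\Big(m_k+\frac{a^k}{1+z_0}\Big)e^{-kc_0\psi(z_0)} .$$

If $T<m_k$, take $e^{kc_0}=m_k/T$. If $T=m_k$, take $e^{kc_0}=1+a^k/m_k$, so that $e^{kc_0\psi}\le1+\psi a^k/m_k$ by convexity. In both cases $D_k\ge T$, and Lemma 1(a) applies.

For (b), (3) gives

$$T\le M_k\le f^{k-j}(M_j)\le m_{k-1}+\frac V{1+z_j},\qquad 1\le j\le k .$$

Hence $z_j\le C':=V/(T-m_{k-1})$, which settles the case $T<m_k$. If $T=m_k$, iterating the last bound in (3) gives

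$$m_k\le m_k+a^kM_0-\sum_{j=1}^ka^{k-j}\frac{z_j}{V+z_j}.$$

Therefore $z_j\le(V+C')M_0\le V(V+C')/(1+z_0)$. ∎

## IV. Least Outage Probability for High SNR

### A. Thresholds up to the First Break Point

We begin with the range of thresholds treated in [1].

**Theorem 1.**

(a) *If $0<T<1$ and $1\le\tau\le\infty$, then*

$$P^*_\tau(T,S)\sim\frac1{L!}\Big(\frac1T-1\Big)^LS^{-L}.$$

(b) *If $T=1$ and $2\le\tau\le\infty$, then*

$$P^*_\tau(1,S)\sim\frac{\rho^{2L}}{L!\,(L-1)!}\,S^{-2L}\log S .$$

(c) *If $0<T<\rho^2$, there is $c>0$ such that, for all large $S$, every encoder $s(n)=\sqrt S\sum_{i\ge0}\alpha_iu(n-i)$ with deterministic coefficients and $\sum_i|\alpha_i|^2\le1$ has $P_{\rm out}\ge(1+c)P^*_\infty(T,S)$. The coefficients may depend on $S$.*

*Proof.* See Appendix A. ∎

Comparison with (1) shows that the factor $V$ allowed by Lemma 1 is attained in the limit. The codes for (a) and (b) send a small perturbation of $u(n)$. During a fade, their power is spent on the only part of the signal that is new. In a good slot, the perturbation lets the receiver remove earlier errors.

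Part (b) also corrects a detail of [1], where the remainder in (1) is given as $O(S^{-2})$. At $T=1$ the linear term vanishes, and no code without feedback has outage $O(S^{-2})$ when $L=1$. The remainder therefore needs a logarithmic factor. The leading term (1) is unaffected.

### B. All Thresholds and All Feedback Delays

Define

$$d_j=0\quad(-\infty\le j\le0),\qquad d_j=d_{j-1}+L(1+d_{j-\tau})\quad(j\ge1). \tag{4}$$

Thus $d_k=kL$ without feedback, and $d_k=(L+1)^k-1$ for $\tau=1$. For $L=1$ and $\tau=2$, the numbers $d_k+1$ are the Fibonacci numbers $2,3,5,8,\dots$

**Theorem 2.** *Let $k\ge1$ and $1\le\tau\le\infty$. Then*

$$P^*_\tau(T,S)\asymp\begin{cases}S^{-d_k},&m_{k-1}<T<m_k,\\ S^{-\min(2d_k,\,d_{k+1})},&T=m_k,\ \ 2d_k\ne d_{k+1},\\ S^{-2d_k}(\log S)^{d_k/L},&T=m_k,\ \ 2d_k=d_{k+1}.\end{cases}$$

*These orders are attained by uncoded transmission with a power policy that depends only on the delayed channel gains.*

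*Proof.* See Appendix B. ∎

For $L=1$, the first few orders are as follows.

| Threshold | No feedback | $\tau=2$ | $\tau=1$ |
|---|---|---|---|
| $T<m_1$ | $S^{-1}$ | $S^{-1}$ | $S^{-1}$ |
| $T=m_1$ | $S^{-2}\log S$ | $S^{-2}\log S$ | $S^{-2}$ |
| $m_1<T<m_2$ | $S^{-2}$ | $S^{-2}$ | $S^{-3}$ |
| $T=m_2$ | $S^{-3}$ | $S^{-4}\log^2S$ | $S^{-6}$ |
| $m_2<T<m_3$ | $S^{-3}$ | $S^{-4}$ | $S^{-7}$ |
| $T=m_3$ | $S^{-4}$ | $S^{-7}$ | $S^{-14}$ |

Two events compete at a break point. One is a run of $k+1$ slots with bounded received SNR, which has exponent $d_{k+1}$. The other is an ordinary slot, which leaves an error of order $1/S$, followed by $k$ slots with received SNR of order $1/S$. This has exponent $2d_k$. When the exponents agree, all intermediate scales contribute, and the transmitter must divide its power among them.

### C. Exact Constant for Unit Delay

For $m_{k-1}<T<m_k$, define functions on $[0,V]$ by $\varphi_0(D)=\mathbf 1\{D\ge T\}$ and

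$$\varphi_j(D)=\left(\int_0^\infty\varphi_{j-1}\Big(\frac{f(D)}{1+z}\Big)\frac{z^{L-1}}{(L-1)!}\,dz\right)^{1/(L+1)},\qquad1\le j\le k. \tag{5}$$

Let $\omega_j=L(L+1)^{j-1}$. For $\tau=1$, we have $\omega_1+\dots+\omega_k=d_k$.

**Theorem 3.** *If $\tau=1$ and $m_{k-1}<T<m_k$, then*

$$P^*_1(T,S)\sim K\,S^{-d_k},\qquad K=\varphi_k(0)^{d_k+1}\prod_{j=1}^k\Big(\frac{d_k}{\omega_j}\Big)^{\omega_j}.$$

*Proof.* See Appendix C. ∎

For example, let $L=1$ and $1<T<1+\rho^2$, and put $\theta=(T-1)/\rho^2$. Evaluating (5) gives

$$P^*_1(T,S)\sim\frac{27\rho^2}{4T}\left(\frac{\arccos\sqrt\theta}{\sqrt\theta}-\sqrt{1-\theta}\right)^2S^{-3}.$$

## V. Conclusions

The least high SNR estimation error outage of a stable scalar Gauss-Markov signal over i.i.d. Rayleigh fading was determined up to a constant factor, under an average power constraint, for every threshold below the signal variance and every feedback delay of at least one slot. Uncoded transmission with power control always has the optimal order. Coding improves the constant, and for one branch below the first break point the best gain over [1] is exactly $1/(1-\rho^2)$. Exact constants were not obtained for $T>1$ with $\tau\ge2$, or at the break points with $\tau=1$.

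## Appendix A: Proof of Theorem 1

### 1) Lower bounds

Let $S_0=S/\log S$ and $\tilde p(n)=p(n)+S_0$. The long-term average of $E\tilde p(n)$ is at most $S+S_0\sim S$.

For (a), put $z_*=1/T-1$. By Lemma 1, $z(n)\le z_*$ forces an outage. Since $g(n)$ is independent of $p(n)$, (2) gives

$$\Pr(M(n)\ge T)\ge E\,F\big(z_*/\tilde p(n)\big)\ge e^{-z_*/S_0}\frac{z_*^L}{L!}\,E\,\tilde p(n)^{-L}.$$

Jensen's inequality, applied to the expectation and the time average together, gives the lower bound.

For (b), Lemma 1 shows that $z(n)\le a/(1+z(n-1))$ forces an outage. Since $\tau\ge2$, the pair $(p(n-1),p(n))$ is independent of $(g(n-1),g(n))$. Also, $1+z(n-1)\le\tilde p(n-1)(g(n-1)+1/S_0)$. Therefore

$$\Pr(M(n)\ge1)\ge e^{-1/S_0}\frac{a^L}{L!}\;E\,(g+1/S_0)^{-L}\;E\,\big(\tilde p(n-1)\tilde p(n)\big)^{-L}.$$

The first expectation is asymptotic to $\log S/(L-1)!$. The function $(p,p')\mapsto(pp')^{-L}$ is convex and decreasing, so Jensen's inequality again gives the bound.

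### 2) An estimate for both constructions

Neither construction uses feedback, so both are admissible for every $\tau$. Fix a small $\varepsilon>0$. We let $S\to\infty$ first and $\varepsilon\to0$ afterwards. Below, $\|\cdot\|_2$ is the $L^2$ norm for a fixed channel sequence.

The codes send $s(n)=\sqrt{S'}\,t(n)$, where $S'=S/(1+2\varepsilon)^2$ and $t(n)$ is a function of $(u(n),x(n))$ with $\|t(n)\|_2\le1+2\varepsilon$. Put $\zeta(n)=S'g(n)$. Matched filtering gives

$$\tilde y(n)=t(n)+\nu(n),\qquad\nu(n)\sim\mathcal{CN}(0,1/\zeta(n)).$$

Suppose that $\|t(n)-u(n)\|_2\le2\varepsilon$. The prediction error $e=x(n)-\rho\hat x(n-1)$ satisfies $\|e\|_2^2=f(M(n-1))\le V$ and $E[e\,u(n)^*]=1$. Hence $|E[e\,\tilde y(n)^*]|\ge1-2\varepsilon\sqrt V$. Linear estimation of $e$ from $\tilde y(n)$ reduces its mean square by at least

$$\frac{(1-2\varepsilon\sqrt V)^2}{(1+2\varepsilon)^2+1/\zeta(n)}.$$

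Consequently, with $C_1$ depending only on $\rho$,

$$M(n)\le f(M(n-1))-(1-C_1\varepsilon)\frac{\zeta(n)}{1+\zeta(n)}\le aM(n-1)+\frac1{1+\zeta(n)}+C_1\varepsilon. \tag{6}$$

### 3) The code for $T<1$

Let $U$ and $X$ be finite-valued quantizations of $u(n)$ and $x(n)$, each with $L^2$ error at most $\varepsilon$. Choose $\eta>0$ so small that $\eta\|X\|_2\le\varepsilon$ and the map $(U,X)\mapsto U+\eta X$ is injective. Send $t(n)=U+\eta X$. Then (6) holds.

The constellation is finite and does not depend on $S$. Nearest neighbor decoding of $X$ from $\tilde y(n)$ therefore shows that $M(n)\le\varepsilon$ whenever $\zeta(n)\ge Z$, for some $Z=Z(\varepsilon)$.

An outage thus requires $\zeta(n)<Z$. By (6), it also requires either $\zeta(n-1)<Z$ or $1/(1+\zeta(n))\ge T-(C_1+1)\varepsilon$. For $n\ge2$,

$$\Pr(M(n)\ge T)\le F(Z/S')^2+\frac1{L!\,S'^L}\Big(\frac1{T-(C_1+1)\varepsilon}-1\Big)^L .$$

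The first term is $O(S^{-2L})$. This proves (a).

### 4) The code for $T=1$

A fixed quantization error is too large here, so the code must retain an analog part. Let $\xi\bmod\delta$ denote the reduction of the real and imaginary parts of $\xi$ to $[-\delta/2,\delta/2)$. Assume $\varepsilon\le1/3$, and put $B=\lceil1/\varepsilon\rceil$ and $\beta=(1-\varepsilon)/(1+\varepsilon)\ge1/2$.

At multiples of $B$, which we call *pilots*, send $t(n)=x(n)/\sqrt V$. At all other times send

$$t(n)=U(n)+\beta\,\big[x(n)\bmod\varepsilon(1+\varepsilon)\big],\qquad U(n)=u(n)-[u(n)\bmod\varepsilon].$$

Outside the pilots, $|t(n)-u(n)|\le2\varepsilon$, so (6) holds. At pilots, linear estimation gives (3) with $\zeta$ in place of $z$.

*A decoder.* At a pilot, set $\tilde x(n)=\sqrt V\tilde y(n)$. Otherwise, round $\tilde y(n)$ to the nearest point $\hat U$ of $\varepsilon\mathbb Z[i]$. Then let $\tilde x(n)$ be the point congruent to $(\tilde y(n)-\hat U)/\beta$ modulo $\varepsilon(1+\varepsilon)\mathbb Z[i]$ that is nearest to $\rho\tilde x(n-1)+\hat U$.

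Suppose that $|\nu|<\varepsilon^2/(8\sqrt V)$ in every slot from the last pilot to $n$. We claim that the error $\tilde x-x$ equals $\sqrt V\nu$ at the pilot and $\nu/\beta$ afterwards, so that its modulus stays below $\varepsilon^2/4$.

Indeed, each coordinate of $t(n)-U(n)$ is at most $\varepsilon(1-\varepsilon)/2$ in modulus, so $\hat U=U(n)$. The point $x(n)+\nu(n)/\beta$ then lies in the required congruence class. By induction, each coordinate of its difference from $\rho\tilde x(n-1)+U(n)$ has modulus less than

$$\varepsilon/2+\varepsilon^2/4+\varepsilon^2/4=\varepsilon(1+\varepsilon)/2 .$$

The decoder therefore selects this point, which proves the claim.

The assumption on the noise fails with probability at most $\sum_{j=0}^{B-1}\exp(-\varepsilon^4\zeta(n-j)/(64V))$. Outside the pilots, we always have $|\tilde x(n)|\le|\tilde x(n-1)|+|\tilde y(n)|+1$. If all these $\zeta(n-j)$ are at least one, the error thus has a bounded fourth moment. The Cauchy–Schwarz inequality and $M(n)\le V$ give, for $n\ge B$,

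$$M(n)\le\min\Big\{V,\frac{\chi(n)}{\zeta(n)}\Big\}+C_\varepsilon\sum_{j=0}^{B-1}e^{-c_\varepsilon\zeta(n-j)}. \tag{7}$$

Here $\chi(n)=V$ at pilots and $\chi(n)=\beta^{-2}$ elsewhere. If some $\zeta(n-j)<1$, then (7) holds trivially once $C_\varepsilon$ is large enough.

The $L$th moment of each exponential term in (7) is $O(S^{-L})$. Integrating the first term against the density of $g$ and using Minkowski's inequality, we get

$$E\,M(n)^L\le(1+o(1))\frac{\chi(n)^L\log S}{(L-1)!\,S'^L}. \tag{8}$$

We now take $n>2B$ and split the outage event into two cases.

*Outages with $M(n-1)\le\varepsilon$.* If $n$ is not a pilot, the first bound in (6) forces $\zeta(n)\le(1+O(\varepsilon))\,aM(n-1)$. At a pilot, (3) forces $\zeta(n)\le2VM(n-1)$. Now $g(n)$ is independent of $M(n-1)$, and $n$ or $n-1$ is a pilot for at most a fraction $2\varepsilon$ of the times. By (2) and (8), the time-averaged probability of these outages is at most

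$$(1+O(\varepsilon)+o(1))\frac{a^L\log S}{L!\,(L-1)!\,S^{2L}},$$

where the constant in $O(\varepsilon)$ depends only on $\rho$ and $L$.

*Outages with $M(n-1)>\varepsilon$.* Call a slot *weak* if $\zeta<Z$. Choose $Z\ge V/\varepsilon$ so large that (7) gives $M\le\varepsilon$ after $B$ consecutive slots that are not weak. There is then a weak slot $i\in[n-B,n-1]$.

Suppose that it is the only weak slot in $[n-2B,n]$. Then $M(i-1)\le\varepsilon$ and $M(i)\le1+\varepsilon$. For $i<j\le n$, (3) and (6) give $M(j)\le aM(j-1)+(C_1+1)\varepsilon$. Hence

$$M(n)\le a(1+\varepsilon)+V(C_1+1)\varepsilon<1$$

for small $\varepsilon$. An outage therefore needs two weak slots in $[n-2B,n]$, which has probability $O(S^{-2L})$. This proves (b).

### 5) Linear encoders

Revealing all $u(i)$ with $i\le n-1$ to the receiver shows that

$$M(n)\ge\frac1{1+|\alpha_0|^2Sg(n)}. \tag{9}$$

If $\alpha_0\ne0$, put $r=\alpha_1/\alpha_0$, and reveal instead $s(n)$ and all $u(i)$ with $i\le n-2$. The receiver then knows $u(n)+ru(n-1)$, and the unknown part of $x(n)$ is $(\rho-r)u(n-1)$. Thus

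$$M(n)\ge\frac{|\rho-r|^2}{1+|r|^2+Sg(n-1)}. \tag{10}$$

Since $T<\rho^2$, there is $\gamma>0$ such that the right side of (10) is at least $T$ whenever $|r|\le\gamma$ and $Sg(n-1)\le\gamma$.

If $|r|\le\gamma$, the outage event therefore contains the union of the independent events $\{Sg(n)\le z_*\}$ and $\{Sg(n-1)\le\gamma\}$. This union has probability asymptotic to $(z_*^L+\gamma^L)/(L!S^L)$. If $|r|>\gamma$ or $\alpha_0=0$, then $|\alpha_0|^2\le1/(1+\gamma^2)$, and (9) gives $P_{\rm out}\ge F((1+\gamma^2)z_*/S)$. Both bounds are uniform in the coefficients and exceed the optimum in (a) by a fixed factor. ∎

## Appendix B: Proof of Theorem 2

We use the indexing of Lemma 2. Both bounds are built on the same family of events.

### 1) Cells and fading patterns

We partition the range of $g_0$ into *cells*, each with a scale $\delta\le1$. If $T<m_k$, there is one cell, $[0,\infty)$, with $\delta=1$.

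If $T=m_k$, put $\ell_*=\lfloor\log_2S\rfloor$. For $0\le\ell<\ell_*$, cell $\ell$ is $\{g:2^\ell\le1+Sg<2^{\ell+1}\}$. Cell $\ell_*$ is $\{g:1+Sg\ge2^{\ell_*}\}$. Cell $\ell$ has scale $\delta=2^{-\ell}$, and its probability is $\asymp(2^\ell/S)^L$, uniformly in $\ell$.

Fix constants $A\ge1$ and $\kappa>0$. Given a cell $I_0$ and a number $R\in[1,S]$, set $Y_j=1$ for $-\infty\le j<0$ and $Y_0=R\Pr(g\in I_0)$. Define recursively

$$q_j=\frac{AS}{Y_{j-\tau}}\quad(j\ge0),\qquad I_j=\Big[0,\frac{\kappa\delta}{q_j}\Big],\quad Y_j=Y_{j-1}F\Big(\frac{\kappa\delta}{q_j}\Big)\quad(j\ge1).$$

The event $\mathcal E_j=\{g_i\in I_i\text{ for }0\le i\le j\}$ has probability $Y_j/R$.

Since $Y_j\le R\le S$, the arguments of $F$ are at most $\kappa/A$. By (2),

$$Y_j\asymp Y_{j-1}(\delta Y_{j-\tau}/S)^L .$$

Let $b_j=(d_{j+1}-d_j)/L$. By (4), we have $b_j=0$ for $j<0$, $b_0=1$, and $b_j=b_{j-1}+Lb_{j-\tau}$ for $j\ge1$. Induction gives $Y_j\asymp(\delta/S)^{d_j}Y_0^{b_j}$ for $j\le k$. With $\Delta=d_{k+1}-2d_k$, it follows that

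$$\Pr(\mathcal E_k)\asymp\begin{cases}S^{-d_k},&T<m_k,\ R=1,\\ R^{\,b_k-1}\,S^{-d_{k+1}}\,2^{\ell\Delta},&T=m_k,\ \text{cell }\ell,\end{cases} \tag{11}$$

uniformly in $\ell$ and $R$. Note that $S^{-d_{k+1}}2^{\ell_*\Delta}\asymp S^{-2d_k}$, and that $b_k=d_k/L$ when $\Delta=0$.

### 2) Upper bound

Take $A=1$ and $\kappa=C_0$. If $T<m_k$, take $R=1$. If $T=m_k$, give cell $\ell$ the value

$$R_\ell=\begin{cases}(\ell+1)^2,&\Delta<0,\\ \ell_*+1,&\Delta=0,\\ (\ell_*-\ell+1)^2,&\Delta>0.\end{cases}$$

These values are at most $S$ for large $S$, and $\sum_\ell1/R_\ell\le2$. Use uncoded transmission with

$$p(n)=S+\sum_{\text{cells}}\ \sum_{\tau\le j\le k}q_j\,\mathbf 1\{g(n-j+i)\in I_i\text{ for }0\le i\le j-\tau\},$$

omitting terms that refer to times before 1. This is a power policy. Each term of the double sum has mean $S/R$, so $Ep(n)\le(1+2k)S$.

Suppose that an outage occurs at $n>k$, and consider the cell that contains $g_0$. Since $z_0\ge Sg_0$, we have $\psi(z_0)\le\delta$. Lemma 2(b) gives $z_j\le C_0\delta$ for $1\le j\le k$. On $\mathcal E_{j-1}$ the policy ensures $p_j\ge q_j$, and hence $g_j\in I_j$. By induction, $\mathcal E_k$ occurs.

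The outage probability is thus at most the sum of (11) over the cells. At a break point, this sum is $O(S^{-d_{k+1}})$ if $\Delta<0$, it is $O(S^{-2d_k})$ if $\Delta>0$, and it is $O(S^{-2d_k}(\log S)^{b_k})$ if $\Delta=0$. Replacing $S$ by $S/(1+2k)$ meets the power constraint and changes only the constants.

### 3) Lower bound

Take any code that meets the power constraint, and let $A'=4(k+1)$. By Markov's inequality, the times $n$ with

$$\sum_{j=0}^kEp_j\le A'S \tag{12}$$

have lower density at least $1/2$. It suffices to bound the outage probability at such a time.

Take $A=2(k+1)A'$ and $\kappa=c_0/(2A)$. If $T=m_k$, discard cell $\ell_*$. Call a cell $I_0$ *$R$-light* if

$$\sum_{j=0}^kE\big[p_j\mathbf 1\{g_0\in I_0\}\big]\le A'S/R .$$

For an $R$-light cell, we claim that

$$E[p_j\mid\mathcal E_k]\le\frac{q_j}{2(k+1)},\qquad0\le j\le k .$$

If $j<\tau$, then $p_j$ is independent of $g_0,\dots,g_k$, and the claim follows from (12). If $j\ge\tau$, the gains $g_i$ with $i>j-\tau$ are independent of $p_j$ and $\mathcal E_{j-\tau}$ jointly. Hence

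$$E[p_j\mid\mathcal E_k]=E[p_j\mid\mathcal E_{j-\tau}]\le\frac{A'S/R}{Y_{j-\tau}/R}=\frac{q_j}{2(k+1)} .$$

By Markov's inequality, given $\mathcal E_k$, we have $p_j\le q_j$ for all $0\le j\le k$ with probability at least $1/2$. In that case $z_j\le\kappa\delta$ for $j\ge1$. Also $1+z_0\le A(1+Sg_0)$, so $\psi(z_0)\ge\delta/(2A)$. Lemma 2(a) then forces an outage. Therefore

$$\Pr(M(n)\ge T,\ g_0\in I_0)\ge\tfrac12\Pr(\mathcal E_k). \tag{13}$$

By (12), every cell is 1-light. If $T<m_k$, then (11) and (13) give the order $S^{-d_k}$. If $T=m_k$, cells $0$ and $\ell_*-1$ give the orders $S^{-d_{k+1}}$ and $S^{-2d_k}$.

Finally, let $T=m_k$ and $\Delta=0$, and take $R=\ell_*/2$. The cells are disjoint, so by (12) at most $R$ of the $\ell_*$ remaining cells fail to be $R$-light. Summing (13) over the others gives the order $R^{b_k}S^{-2d_k}$. ∎

## Appendix C: Proof of Theorem 3

Let $\theta_j=f^{-j}(T)=(T-m_j)/a^j$. Then

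$$T=\theta_0>\dots>\theta_{k-1}>0>\theta_k,\qquad\theta_{k-1}<1 .$$

By induction on $1\le j\le k$, the integrand in (5) vanishes for $z>V/\theta_{k-1}$. The function $\varphi_j$ is bounded, continuous and nondecreasing, and it is positive exactly when $D>\theta_j$. In particular, $\varphi_k(0)>0$.

Given $\mathcal F_{n-1}$ and $p(n)=p>0$, the variable $z(n)$ has density $z^{L-1}e^{-z/p}/((L-1)!\,p^L)$. Increasing $p$ can only decrease the conditional mean of $\varphi_{j-1}(D(n))$. With $S_0=S/\log S$, we obtain

$$(1-o(1))\frac{\varphi_j(D(n-1))^{L+1}}{(p(n)+S_0)^L}\le E[\varphi_{j-1}(D(n))\mid\mathcal F_{n-1}]\le\frac{\varphi_j(D(n-1))^{L+1}}{p(n)^L}. \tag{14}$$

The factor $1-o(1)$ is $\exp(-V/(\theta_{k-1}S_0))$, which does not depend on the code. The left inequality also holds when $p(n)=0$.

### 1) Upper bound

Fix $\varepsilon>0$. Put

$$S_j=\frac{\omega_jS}{d_k},\qquad\mu_k=(1+\varepsilon)\varphi_k(0),\qquad\mu_{j-1}=\frac{\mu_j^{L+1}}{S_j^L}.$$

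Use the code of Lemma 1(c) with the policy

$$p(n)=\sum_{j=1}^k\frac{S_j}{\mu_j}\,\varphi_j(D(n-1)).$$

The last term is at least $S_k/(1+\varepsilon)$, so $D(n)\le V/(1+g(n)S_k/(1+\varepsilon))$. By dominated convergence, $E\varphi_k(D(n))\le\mu_k$ for all $n\ge1$ once $S$ is large.

Keeping only the $j$th term of $p(n)$ in the upper bound of (14) gives

$$E\varphi_{j-1}(D(n))\le(\mu_j/S_j)^L\,E\varphi_j(D(n-1)).$$

Hence $E\varphi_j(D(n))\le\mu_j$ for all $0\le j\le k$ and $n>k$. The long-term power is at most $\sum_jS_j=S$. The outage probability is at most

$$\mu_0=\mu_k^{d_k+1}\prod_{j=1}^kS_j^{-\omega_j}=(1+\varepsilon)^{d_k+1}KS^{-d_k}.$$

Letting $\varepsilon\to0$ proves the upper bound.

### 2) Lower bound

It suffices to consider codes with $P_{\rm out}\le2KS^{-d_k}$. For each such code, choose a sequence of horizons along which the outage average tends to $P_{\rm out}$ and the finitely many averages below converge. Write $\langle\cdot\rangle$ for the limiting time average of an expectation. For bounded quantities, it is unchanged by a shift of time.

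Let $J_0=[T,V]$, and $J_j=(\theta_j,\theta_{j-1}]$ for $1\le j\le k$. Define

$$\bar\mu_j=\big\langle\varphi_j(D(n))\mathbf 1\{D(n)\in J_j\}\big\rangle,\qquad\bar S_j=S_0+\big\langle p(n)\mathbf 1\{D(n-1)\in J_j\}\big\rangle .$$

The sets $J_1,\dots,J_k$ are disjoint, so $\sum_{j=1}^k\bar S_j\le S+kS_0$.

If $D(n-1)\in J_j$ and $\varphi_{j-1}(D(n))>0$, then $D(n)\in J_{j-1}$. This is immediate for $j=1$. For $j\ge2$, it follows from $\theta_{j-1}<D(n)\le f(\theta_{j-1})=\theta_{j-2}$.

Multiply the lower bound in (14) by $\mathbf 1\{D(n-1)\in J_j\}$ and average. Hölder's inequality, in the form $\langle X^{L+1}/Y^L\rangle\ge\langle X\rangle^{L+1}/\langle Y\rangle^L$, gives

$$\bar\mu_{j-1}\ge(1-o(1))\,\bar\mu_j^{L+1}/\bar S_j^L .$$

By Lemma 1(a), $P_{\rm out}\ge\bar\mu_0$. Iteration and the weighted arithmetic-geometric mean inequality yield

$$P_{\rm out}\ge(1-o(1))\,\bar\mu_k^{\,d_k+1}\,S^{-d_k}\prod_{j=1}^k(d_k/\omega_j)^{\omega_j}. \tag{15}$$

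Write $\theta=\theta_{k-1}$. Since $\bar\mu_k\ge\varphi_k(0)\langle\mathbf 1\{D(n)\le\theta\}\rangle$, it remains to show that $\langle\mathbf 1\{D(n)>\theta\}\rangle\to0$.

Apply the same Hölder argument $k-1$ times, without the indicators. For some constant $c>0$, it gives

$$P_{\rm out}\ge c\,\langle\varphi_{k-1}(D(n))\rangle^{d_{k-1}+1}S^{-d_{k-1}}.$$

As $d_k>d_{k-1}$, we get $\langle\varphi_{k-1}(D(n))\rangle\to0$. Therefore $\langle\mathbf 1\{D(n)>\theta+\varepsilon\}\rangle\to0$ for every fixed $0<\varepsilon<1-\theta$.

The remaining event $\theta<D(n)\le\theta+\varepsilon$ is impossible if $p(n)=0$, because $f\ge1$. Otherwise, given $\mathcal F_{n-1}$, it confines $g(n)$ to an interval whose endpoints have ratio at most

$$\Big(1+\frac\varepsilon\theta\Big)\frac{1-\theta}{1-\theta-\varepsilon}=1+O(\varepsilon).$$

The variable $\log g(n)$ has a bounded density, so this event has probability $O(\varepsilon)$ for every policy. Letting $S\to\infty$ and then $\varepsilon\to0$ gives $\bar\mu_k\ge(1-o(1))\varphi_k(0)$. With (15), this completes the proof. ∎
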